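\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\define}{\coloneqq}
\newcommand{\col}{\operatorname{col}}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\subto}{subject~to}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{pfof}[1]{\vspace{1ex}\noindent{\itshape Proof of
    #1:}\hspace{0.5em}}{\hfill$\square$\vspace{1ex}}

\title{\bf A Short Proof of the Two-Loop Stabilizer Theorem for\\
Linear-Convex Optimal Steady-State Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Simpson-Porco's two-loop stabilizer theorem shows that two suitably designed integral loops, running on separated time scales, locally exponentially stabilize a stable LTI plant at the solution of a linearly constrained convex program. It requires independent constraints, an interior optimizer, a compact disturbance set, and a cost which has a locally Lipschitz gradient and is strongly convex along the constraints. We give a short self-contained proof. One Lyapunov function, the cost plus two squared residuals, is differentiated once, and two squares are completed. No low-gain, singular perturbation or contraction theorem is used. The calculation also gives an explicit tuning rule, and shows that for one particular gain the two loops need only be slow relative to the plant.
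\end{abstract}

\section{Introduction}
\label{Sec:Introduction}

The most economical operating point of an engineering system usually depends on disturbances that nobody measures. A set-point computed in advance is then wrong, and it is natural to let feedback find the right one. Optimal steady-state (OSS) control \cite{LSM:21} does so by converting the optimality conditions into error signals and integrating them. The work lies in proving that the resulting nonlinear loop is stable.

For stable LTI plants and non-quadratic convex costs, Simpson-Porco \cite{SP:22} gave an explicit design with two nested loops. The inner loop restores the equality constraints, and the slower outer loop lowers the cost along them. The stability proof \cite[Thm.~4.3]{SP:22} follows Davison's idea \cite{EJD:76} of closing one loop at a time. It applies a general low-gain theorem \cite[Thm.~3.1]{SP:21} to the inner loop, computes the steady-state map of the system so obtained, analyzes a second reduced model, and applies the general theorem again. That theorem is in turn proved by a singular perturbation argument which draws on contraction theory and a converse Lyapunov theorem. We know of no other published proof of the two-loop theorem.

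The work closest to ours in method is that of Menta, Hauswirth, Bolognani, Hug and D\"orfler \cite{MHBHD:18}; see also \cite{HBHD:21}. For a single gradient loop without additional equality constraints, they combine the steady-state cost with a quadratic form in the plant's distance from steady state, and bound the derivative in terms of the measured gradient. We borrow both ideas. Such sums go back to the composite Lyapunov functions of \cite{SK:84}, \cite[Sec.~11.5]{HKK:02}, which are extended to many nested time scales in \cite{SGCD:19}. One could adapt \cite{MHBHD:18} to the outer loop after stabilizing the inner loop by \cite{EJD:76}, but this is again a two-stage proof, whose second stage depends on the tuning chosen in the first.

\smallskip

\emph{Contributions:} We prove the two-loop theorem in one stage, under the hypotheses used in \cite{SP:22} (Theorem \ref{Thm:TwoLoop}). These include interiority of the optimizer, which is implicit there and cannot be dropped. The key step is to replace the plant state by its velocity, and the inner integrator state by the steady-state constraint violation. In these coordinates one Lyapunov function, independent of the time constants, handles the plant and both loops together. The condition $\tau_1 \gg \tau_2 \gg 0$ of \cite{SP:22} becomes one explicit inequality, valid for all disturbances in the given compact set. If in addition the outer loop acts only along the constraints, the same estimates show that the two loops need not be separated from each other (Proposition \ref{Prop:NoSep}).\footnote{We regard the two-loop theorem as the main result of \cite{SP:22}. The only other theorem there, on an inversion-based controller, does not hold as stated; see Section \ref{Sec:Inversion}.}

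\section{Problem Formulation}
\label{Sec:Problem}

We keep the notation of \cite{SP:22}, and write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. The plant is
\begin{equation}\label{Eq:LTI}
\begin{aligned}
\dot{x} &= Ax + Bu + B_ww\\
z &= Cx + Du + D_ww,
\end{aligned}
\end{equation}
where $A$ is Hurwitz, $u \in \real^m$, $z \in \real^r$, and the disturbance $w \in \mathcal{W}$ is constant. Its DC gains are $G_u = D - CA^{-1}B$ and $G_w = D_w - CA^{-1}B_w$. Costs $f_0$ and $g_0$ are given on convex sets $\mathcal{U} \subseteq \real^m$ and $\mathcal{Z} \subseteq \real^r$. We abbreviate
\[
y \define \col(z,u), \qquad F(y) \define f_0(u) + g_0(z),
\]
and let $\Omega$ be the interior of $\mathcal{Z}\times\mathcal{U}$.

\smallskip

\begin{problem}[\bf OSS Control]\label{Prob:OSS}
Find one controller such that, for every $w \in \mathcal{W}$, the closed loop has exactly one equilibrium, this equilibrium is locally exponentially stable, and its value of $y$ solves
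\begin{subequations}\label{Eq:OSS}
\begin{align}
\minimize_{\bar z,\bar u}\quad & f_0(\bar u) + g_0(\bar z)\\
\label{Eq:OSS-2}
\subto\quad & \bar z = G_u\bar u + G_ww\\
\label{Eq:OSS-3}
& 0 = H_z\bar z + H_u\bar u + H_ww.
\end{align}
\end{subequations}
\end{problem}

\smallskip

\begin{assumption}[\bf Problem Data]\label{Ass:Data}
On $\Omega$, the function $F$ is convex and differentiable, and $\nabla F$ is locally Lipschitz. The set $\mathcal{W}$ is compact, and for each $w \in \mathcal{W}$ the problem \eqref{Eq:OSS} has an optimal solution in $\Omega$. The signals $z$ and $H_zz + H_uu + H_ww$ are available for feedback.
\end{assumption}

\smallskip

This is \cite[Assumption~2.1]{SP:22}, with convexity of $\mathcal{W}$ omitted and the location of the optimizer made explicit. Interiority enters \cite{SP:22} through its use of KKT conditions without boundary terms. It costs no generality, because the conclusion of the theorem implies it: the controller below is defined only for $y \in \Omega$, so an optimal equilibrium must lie there. Strict feasibility alone would not suffice. For example, the gradient of $u^2/2$ vanishes nowhere on $\mathcal{U} = [1,2]$.

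\section{The Optimality Model}
\label{Sec:Optimality}

Let $T = \col(T_z,T_u)$ be a matrix with
\begin{equation}\label{Eq:T}
\mathrm{range}(T) = \mathrm{null}\begin{bmatrix} I_r & -G_u\\ H_z & H_u\end{bmatrix},
\end{equation}
and put $N \define H_zG_u + H_u$ and $\tilde N \define H_zG_w + H_w$. Then
\begin{equation}\label{Eq:TFacts}
T_z = G_uT_u, \qquad NT_u = 0.
\end{equation}
The solutions of \eqref{Eq:OSS-2}--\eqref{Eq:OSS-3} are the points $y_0(w) + T\xi$, where $y_0(w)$ is any particular solution. Changing $y_0(w)$ merely translates $\xi$. The feasible subspace optimality model of \cite{LSM:21,SP:22} consists of the two errors
\begin{equation}\label{Eq:Errors}
e_1 = T^{\T}\nabla F(y), \qquad e_2 = H_zz + H_uu + H_ww,
\end{equation}
which measure failure of stationarity and of feasibility.

\section{Stability of the Two-Loop Stabilizer}
\label{Sec:ClosedLoop}

The two-loop controller of \cite{SP:22} is
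\begin{equation}\label{Eq:Controller}
\tau_1\dot\eta_1 = -e_1, \quad \tau_2\dot\eta_2 = -e_2, \quad u = K_1\eta_1 + K_2\eta_2,
\end{equation}
with $\tau_1,\tau_2 > 0$. The closed-loop vector field is locally Lipschitz on the open set of states for which $y \in \Omega$.

We need two textbook facts about stability \cite[Thms.~4.6 and~4.10]{HKK:02}. First, if $X$ is Hurwitz, then $X^{\T}Y + YX = -I$ has a solution $Y \succ 0$. Second, an equilibrium is locally exponentially stable if there are a $C^1$ function $V$ and constants $k_i > 0$ such that $k_1\Delta^2 \le V \le k_2\Delta^2$ and $\dot V \le -k_3\Delta^2$ near it, where $\Delta$ is the distance to the equilibrium.

\subsection{General Gains}

\begin{theorem}[\bf Two-Loop Stabilizer]\label{Thm:TwoLoop}
Let $A$ be Hurwitz and let Assumption \ref{Ass:Data} hold. Suppose that $T$ has full column rank, that $N$ has full row rank, and that for each $w \in \mathcal{W}$ the map $\xi \mapsto F(y_0(w) + T\xi)$ is strongly convex on the set where $y_0(w) + T\xi \in \Omega$. Let $P \succ 0$, and let $K_1,K_2$ be any gains such that $-NK_2$ is Hurwitz and
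\begin{equation}\label{Eq:Gains}
\Pi_{\rm c}K_1 = T_uP, \qquad \Pi_{\rm c} \define I_m - K_2(NK_2)^{-1}N.
\end{equation}
Then there are constants $a,b$, independent of $w$, $\tau_1$ and $\tau_2$, such that \eqref{Eq:Controller} solves Problem \ref{Prob:OSS} whenever
\begin{equation}\label{Eq:Tuning}
\frac{a^2}{\tau_2} + \frac{b^2\tau_2}{\tau_1} < 4.
\end{equation}
\end{theorem}

\smallskip

In particular, every tuning with $\tau_2 \ge a^2$ and $\tau_1 \ge b^2\tau_2$ works, which gives \cite[Thm.~4.3]{SP:22}. The modulus of strong convexity may depend on $w$. Admissible gains always exist: by \eqref{Eq:TFacts} one can take $K_2 = N^{\T}(NN^{\T})^{-1}$ and $K_1 = T_uP$. Every admissible $K_1$ has full column rank, as asked in \cite{SP:22}, because $T = \col(G_u,I_m)T_u$ forces $T_uP$ to be injective.

\begin{pfof}{Theorem \ref{Thm:TwoLoop}}
\emph{1) Coordinates.} Fix $w \in \mathcal{W}$ and introduce the residuals
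\[
v \define Ax + Bu + B_ww, \quad c \define Nu + \tilde Nw, \quad \rho \define \col(v,c).
\]
Since $NK_2$ and $A$ are invertible, $(\eta_1,\rho)$ determines $\eta_2$ and then $x$, so it is an affine system of coordinates. Put $M \define K_2(NK_2)^{-1}$. From \eqref{Eq:Gains}, $\Pi_{\rm c}K_2 = 0$ and \eqref{Eq:LTI},
\[
\begin{aligned}
u &= \Pi_{\rm c}u + MNu = T_uP\eta_1 + M(c - \tilde Nw),\\
z &= G_uu + G_ww + CA^{-1}v.
\end{aligned}
\]
As $NM = I$, we may take for $y_0(w)$ the particular solution with input $-M\tilde Nw$, which is linear in $w$. Then
\begin{equation}\label{Eq:Split}
y = \hat y + E\rho, \quad \hat y \define y_0(w) + TP\eta_1, \quad e_2 = c + \Gamma v,
\end{equation}
where $E \define \left[\begin{smallmatrix} CA^{-1} & G_uM\\ 0 & M\end{smallmatrix}\right]$ and $\Gamma \define H_zCA^{-1}$.

The point $\hat y$ runs through all solutions of \eqref{Eq:OSS-2}--\eqref{Eq:OSS-3}. By hypothesis, $J_w(\eta_1) \define F(\hat y)$ is strongly convex on the open convex set where $\hat y \in \Omega$, and it has a minimizer $\eta_1^\star$ at which $\hat y$ is an optimal solution $y^\star(w)$ of \eqref{Eq:OSS}. This minimizer is the only zero of $\nabla J_w = PT^{\T}\nabla F(\hat y)$. By \eqref{Eq:Split}, the equilibrium equations $v = 0$, $e_2 = 0$, $e_1 = 0$ are equivalent to $\rho = 0$, $\nabla J_w = 0$. So the equilibrium exists, is unique, and is optimal.

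\smallskip

\emph{2) Stability.} Choose $Q,S \succ 0$ with $A^{\T}Q + QA = -I$ and $(NK_2)^{\T}S + SNK_2 = I$, and let
\begin{equation}\label{Eq:V}
V \define v^{\T}Qv + c^{\T}Sc + J_w(\eta_1) - J_w(\eta_1^\star).
\end{equation}
We have $\dot v = Av + B\dot u$, $\dot c = N\dot u$ and $\dot u = -K_1e_1/\tau_1 - K_2e_2/\tau_2$. With $R \define 2\col(QB,SN)$, it follows that
\begin{equation}\label{Eq:Vdot}
-\dot V = |v|^2 + \frac{\rho^{\T}RK_2e_2}{\tau_2} + \frac{(\nabla J_w^{\T} + \rho^{\T}RK_1)e_1}{\tau_1}.
\end{equation}
Since $e_2 = c + \Gamma v$ and $2c^{\T}SNK_2c = |\rho|^2 - |v|^2$,
\begin{equation}\label{Eq:Inner}
\rho^{\T}RK_2e_2 \ge |\rho|^2 - a|v||\rho|,
\end{equation}
where $a \define 1 + 2\|QBK_2\| + \|RK_2\Gamma\|$. Next, let $L$ be a Lipschitz constant for $\nabla F$ near $y^\star(w)$, and put $\sigma \define P^{1/2}e_1$. Near the equilibrium both $y$ and $\hat y$ are close to $y^\star(w)$, and $y - \hat y = E\rho$. Hence
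\begin{equation}\label{Eq:Lip}
|P^{-1/2}\nabla J_w - \sigma| \le \ell|\rho|, \qquad \ell \define L\|TP^{1/2}\|\|E\|,
\end{equation}
and so, with $b \define \ell + \|RK_1P^{-1/2}\|$,
\begin{equation}\label{Eq:Outer}
(\nabla J_w^{\T} + \rho^{\T}RK_1)e_1 \ge |\sigma|^2 - b|\rho||\sigma|.
\end{equation}
Insert \eqref{Eq:Inner} and \eqref{Eq:Outer} in \eqref{Eq:Vdot} and complete two squares:
\begin{equation}\label{Eq:Squares}
\begin{aligned}
-\dot V \ge{}& \Big(|v| - \frac{a}{2\tau_2}|\rho|\Big)^2 + \frac{1}{\tau_1}\Big(|\sigma| - \frac{b}{2}|\rho|\Big)^2\\
&+ \frac{1}{4\tau_2}\Big(4 - \frac{a^2}{\tau_2} - \frac{b^2\tau_2}{\tau_1}\Big)|\rho|^2.
\end{aligned}
\end{equation}
Under \eqref{Eq:Tuning}, the right side is a positive definite form in $(|v|,|\rho|,|\sigma|)$. If $\alpha_w > 0$ is the modulus of strong convexity of $J_w$, then by \eqref{Eq:Lip}
\begin{equation}\label{Eq:Strong}
\alpha_w|\eta_1 - \eta_1^\star| \le |\nabla J_w| \le \|P^{1/2}\|(|\sigma| + \ell|\rho|).
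\end{equation}
Thus, near the equilibrium, $-\dot V$ is at least a positive multiple of $\Delta^2 = |\rho|^2 + |\eta_1 - \eta_1^\star|^2$. Also $V$ lies between two positive multiples of $\Delta^2$ there, because $J_w$ is strongly convex with locally Lipschitz gradient. This proves local exponential stability.

\smallskip

\emph{3) Uniformity in $w$.} The only ingredient of $a$ and $b$ that depends on $w$ is $L$. Fix $w_0 \in \mathcal{W}$ and an arbitrarily small closed ball centred at the minimizer of $J_{w_0}$. For $w = w_0$, and hence for all nearby $w \in \mathcal{W}$, the function $J_w$ is defined on this ball and is strictly larger on its boundary than at its centre. By convexity its minimizer lies in the ball. So $w \mapsto y^\star(w)$ is continuous, and $y^\star(\mathcal{W})$ is a compact subset of $\Omega$. Cover it by finitely many open balls on which $\nabla F$ is Lipschitz, and let $L$ be the largest of their constants.
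\end{pfof}

The proof never differentiates $\nabla F$. It therefore applies directly to costs without second derivatives, such as the one-sided quadratic penalties of \cite[Sec.~V-A]{SP:22}, whereas \cite[Thm.~3.1]{SP:21} is stated for differentiable error maps.

\subsection{Gains Acting Along the Constraints}

The next result is not needed for Theorem \ref{Thm:TwoLoop}, but follows from the same estimates. Independent tuning of slow loops is a classical theme for linear systems, where it is governed by $D$-stability \cite{KK:79,CS:26}.

\smallskip

\begin{proposition}[\bf Independent Tuning]\label{Prop:NoSep}
Under the hypotheses of Theorem \ref{Thm:TwoLoop}, let $K_1 = T_uP$. Then there is $\tau^\star > 0$ such that \eqref{Eq:Controller} solves Problem \ref{Prob:OSS} for all $\tau_1,\tau_2 > \tau^\star$.
\end{proposition}

\begin{pfof}{Proposition \ref{Prop:NoSep}}
Steps 1 and 3 are unchanged. Fix $\delta > 0$ with $\delta(a^2 + b^2) < 4$, and reweight \eqref{Eq:V} as
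\[
V_\delta \define v^{\T}Qv + \delta\tau_2c^{\T}Sc + \delta^2\tau_1\big(J_w(\eta_1) - J_w(\eta_1^\star)\big).
\]
Now $NK_1 = 0$, so $\tau_2\dot c = -NK_2(c + \Gamma v)$. Using \eqref{Eq:Lip}, $\ell \le b$ and $1 + 2\|SNK_2\Gamma\| \le a$, we find near the equilibrium that
\[
\begin{aligned}
-\dot V_\delta \ge{}& |v|^2 + \delta(|\rho|^2 - a|v||\rho|)\\
&+ \delta^2(|\sigma|^2 - b|\rho||\sigma|) - 2v^{\T}QB\dot u.
\end{aligned}
\]
The first three terms are the form in \eqref{Eq:Squares} with $(\delta^{-2},\delta^{-1})$ in place of $(\tau_1,\tau_2)$, so their sum is at least $\gamma(|\rho|^2 + |\sigma|^2)$. By the formula for $\dot u$, the last term has modulus at most $k(\tau_1^{-1} + \tau_2^{-1})(|\rho|^2 + |\sigma|^2)$. The constants $\gamma,k > 0$ do not depend on $w$, $\tau_1$ or $\tau_2$. Take $\tau^\star = 2k/\gamma$ and conclude with \eqref{Eq:Strong} as before.
\end{pfof}

\section{Examples}
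\label{Sec:Examples}

Both examples use a minimal realization of the two-input plant $z = (s+1)^{-3}u_1$, with $\mathcal{W} = \{0\}$, $\mathcal{U} = \real^2$, $\mathcal{Z} = \real$, the cost $f_0(u) = \tfrac12|u|^2$, and the constraint $\bar u_2 = 0$. Thus $G_u = [\,1\;\;0\,]$ and $N = [\,0\;\;1\,]$.

\subsection{General Gains Require Separated Loops}

Let $g_0 = 0$, $T_u = \col(1,0)$ and $P = 1$. The gains $K_1 = \col(-1,-2)$ and $K_2 = \col(1,1)$ satisfy the hypotheses of Theorem \ref{Thm:TwoLoop}, and \eqref{Eq:Controller} becomes
\[
\tau_1\dot\eta_1 = \eta_1 - \eta_2, \qquad \tau_2\dot\eta_2 = 2\eta_1 - \eta_2.
\]
The system matrix has determinant $1/(\tau_1\tau_2)$ and trace $1/\tau_1 - 1/\tau_2$, so the loop is exponentially stable exactly when $\tau_1 > \tau_2$. A restriction on $\tau_2/\tau_1$, as in \eqref{Eq:Tuning}, is therefore unavoidable for general $K_1$.

\subsection{The Inversion-Based Controller}
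\label{Sec:Inversion}

The other theorem of \cite{SP:22}, Theorem~4.2, concerns the controller
\[
\tau\dot\mu = e_2, \qquad u = (\nabla f_0)^{-1}\big({-G_u^{\T}}\nabla g_0(z) - N^{\T}\mu\big).
\]
It asserts that Problem \ref{Prob:OSS} is solved for a range of $\tau$ if $N$ has full row rank and $f_0$ is strongly convex and essentially smooth. These hypotheses hold here. With $g_0(z) = \tfrac{27}{2}z^2$, the controller reads
\[
u_1 = -27z, \qquad u_2 = -\mu, \qquad \tau\dot\mu = -\mu.
\]
For every $\tau > 0$, the closed-loop poles include the roots $\tfrac12(1 \pm 3\sqrt{3}\,\mathrm{i})$ of $(s+1)^3 + 27$, so the loop is unstable. The reduced model analyzed in \cite{SP:22} misses this because the static path from $z$ to $u$ is not slowed by $\tau$. The controller \eqref{Eq:Controller} has no such path, and Theorem \ref{Thm:TwoLoop} applies to the same data.

\section{Conclusions}
\label{Sec:Conclusions}

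Once the plant velocity and the constraint violation are taken as coordinates, the two-loop theorem of \cite{SP:22} follows from the single identity \eqref{Eq:Vdot}. The proof supplies the tuning rule \eqref{Eq:Tuning}, in which the cost enters only through a Lipschitz constant of its gradient near the optimizers. The rule is sufficient, and we have not tried to optimize its constants. As in \cite{SP:22}, the stability statement is local. Estimating the region of attraction when the cost contains barrier terms would be a natural next step.

\end{document}
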